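\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^\top}
\newcommand{\adpo}{\ensuremath{\mathtt{ADPO}}}
\newcommand{\adpoplus}{\ensuremath{\mathtt{ADPO}^+}}

\title{A Short Proof of the Logit Error Bound for\\Active Direct Preference Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Direct preference optimization (DPO) fits a policy to pairwise comparisons. \citet{kveton25} showed that when $n$ comparisons are chosen by a greedy D-optimal design, a log-linear policy with $d$ parameters has maximum logit error $\tilde{O}(d \sqrt{\log(1/\delta)/n})$ with probability at least $1 - \delta$. We give a short and self-contained proof of this theorem. It follows a single number, the log-likelihood ratio between the midpoint of the learned and optimal policies and the optimal policy. A large logit error forces this number to be large, and Markov's inequality shows that it rarely is. No self-normalized concentration inequality is needed. The resulting bound, $\tilde{O}(\sqrt{d (d + \log(1/\delta))/n})$, is slightly stronger than the original.
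\end{abstract}

\section{Introduction}
\label{sec:introduction}

\emph{Reinforcement learning from human feedback} aligns a language model using comparisons of its responses \citep{ouyang22}. \emph{Direct preference optimization (DPO)} does so by maximizing the likelihood of the comparisons over policies \citep{rafailov23}. Both labeling and training are expensive, so it matters which comparisons are used.

Several works choose data greedily by their uncertainty: \citet{das24} for reward models, \citet{kveton25} for DPO, \citet{deb25} for supervised fine-tuning, and \citet{liu26} for logistic bandits. Their analyses share a plan. They build a confidence set for the parameter, and they bound its width by summing variances over the rounds. For DPO, \citet{kveton25} obtain the confidence set from the self-normalized martingale inequality of \citet{abbasi11}.

We give a more direct proof of their main result, Theorem 2 in their paper. Our contributions are:
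\begin{enumerate}
  \item We prove the theorem for both of their algorithms, \adpo{} and \adpoplus{}, under their assumptions. The proof consists of three lemmas of a few lines each. Its tools are the Cauchy--Schwarz inequality, the determinant of a rank-one update, convexity in one variable, and Markov's inequality.
  \item The bound is explicit, holds for every budget $n$, and replaces $d^2 \log(1/\delta)$ under the square root by $d^2 + d \log(1/\delta)$.
  \item As a by-product, we handle the reuse of labels in \adpoplus{} when its features or its plug-in estimate have finite precision. The original analysis covers this reuse by an assumption.
\end{enumerate}
The devices that we use are known. The determinant comparison comes from the eluder dimension bound of \citet{russo14}, and bounding likelihood ratios on a finite grid is standard \citep{geer00,liu23}. What we add is a way of joining them that makes the rest of the earlier argument unnecessary.

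Sections \ref{sec:background} to \ref{sec:algorithms} recall the model, the problem, and the algorithms. Section \ref{sec:analysis} contains the result and Section \ref{sec:conclusions} concludes. The lemmas are proved in Appendix \ref{sec:proofs} and earlier work is reviewed in Appendix \ref{sec:related}.

\section{Background}
\label{sec:background}

A \emph{policy} with parameter $\theta \in \Theta$ answers prompt $x$ by response $y$ with probability $\pi(y \mid x; \theta)$. Fix a \emph{reference policy} $\pi_0$ and $\beta > 0$, and let $\mu(z) = 1/(1 + e^{-z})$. DPO models the probability that $y_1$ is preferred to $y_2$ as
\[
  \mu\left(\beta \log \frac{\pi(y_1 \mid x; \theta)}{\pi(y_2 \mid x; \theta)}
  - \beta \log \frac{\pi_0(y_1 \mid x)}{\pi_0(y_2 \mid x)}\right).
\]
The argument of $\mu$ is called the \emph{logit}. As in \citet{kveton25}, the policy class is restricted throughout.

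\begin{assumption}[Log-linear policies]
\label{ass:linear}
There is a feature map $\phi$ into $\R^d$ such that $\pi(y \mid x; \theta) \propto \exp[\phi(x, y)\T \theta]$.
\end{assumption}

\section{Setting}
\label{sec:setting}

There are $N$ fixed data points $(x_i, y_{i,1}, y_{i,2})$. The label $s_i \in \{0, 1\}$ indicates whether $y_{i,1}$ is preferred. Let $\phi_i = \phi(x_i, y_{i,1}) - \phi(x_i, y_{i,2})$ and $b_i = \log(\pi_0(y_{i,1} \mid x_i) / \pi_0(y_{i,2} \mid x_i))$. The logit and the preference probability at data point $i$ are then
\[
  z_i(\theta) = \beta (\phi_i\T \theta - b_i)\,, \qquad
  \mu_i(\theta) = \mu(z_i(\theta))\,.
\]
The negative log-likelihood of the labels in $\cS \subseteq [N]$, defined for all $\theta \in \R^d$, is
\begin{equation}
  \cL(\theta; \cS) = \sum_{i \in \cS} \left[\log(1 + e^{z_i(\theta)}) - s_i z_i(\theta)\right].
  \label{eq:loss}
\end{equation}
As a function of $z_i$, the $i$-th term has first derivative $\mu_i - s_i \in [-1, 1]$ and second derivative $\mu_i (1 - \mu_i)$.

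\medskip\noindent\textbf{Feedback.} The learner selects a set $\cS_n$ of $n$ data points. With \emph{online} feedback, a label is revealed after its data point is selected. With \emph{offline} feedback, all labels are visible from the start.

\medskip\noindent\textbf{Objective.} Write $L(\theta) = \cL(\theta; \cS_n)$ and let $\hat{\theta}_n$ be any minimizer of $L$ over $\Theta$. It is compared with the optimal policy $\theta_* \in \Theta$ through the \emph{maximum logit error}
\[
  \cE(\hat{\theta}_n, \theta_*)
  = \max_{i \in [N]} |z_i(\hat{\theta}_n) - z_i(\theta_*)|
  = \beta \max_{i \in [N]} |\phi_i\T (\hat{\theta}_n - \theta_*)|\,.
\]

\section{Algorithms}
\label{sec:algorithms}

Both algorithms of \citet{kveton25} start from $\cS_0 = \emptyset$ and $H_0 = \gamma I_d$, where $\gamma > 0$. In round $t \in [n]$, they take a plug-in estimate $\tilde{\theta}_t \in \Theta$ and compute
\begin{align*}
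  v_{t,i} &= \beta \sqrt{\mu_i(\tilde{\theta}_t) (1 - \mu_i(\tilde{\theta}_t))} \, \phi_i\,, &
  I_t &\in \operatorname*{arg\,max}_{i \in [N] \setminus \cS_{t-1}} \det(H_{t-1} + v_{t,i} v_{t,i}\T)\,, \\
  H_t &= H_{t-1} + v_{t,I_t} v_{t,I_t}\T\,, &
  \cS_t &= \cS_{t-1} \cup \{I_t\}\,.
\end{align*}
In the online algorithm \adpo{}, $\tilde{\theta}_t$ minimizes $\cL(\cdot\,; \cS_{t-1})$ over $\Theta$. In the offline algorithm \adpoplus{}, one minimizer $\tilde{\theta}$ of $\cL(\cdot\,; [N])$ over $\Theta$ is used in all rounds.

A matrix $I_d + w w\T$ has eigenvalues $1 + \|w\|_2^2, 1, \dots, 1$. Taking $w = H_{t-1}^{-1/2} v_{t,I_t}$ gives
\begin{equation}
  \frac{\det H_t}{\det H_{t-1}} = 1 + a_t\,, \qquad \text{where} \quad
  a_t = v_{t,I_t}\T H_{t-1}^{-1} v_{t,I_t}\,.
  \label{eq:det}
\end{equation}

\section{Analysis}
\label{sec:analysis}

All assumptions are those of \citet{kveton25}. They assume, for both algorithms, that each collected label is conditionally independent of the past and is generated by $\theta_*$ (the start of their Section 5 and their equation (12)). In the form needed by their martingale argument, this reads
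\begin{equation}
  \mathbb{P}(s_{I_t} = 1 \mid I_1, s_{I_1}, \dots, I_{t-1}, s_{I_{t-1}}, I_t)
  = \mu_{I_t}(\theta_*) \quad \text{for all } t \in [n]\,.
  \label{eq:feedback}
\end{equation}

\begin{assumption}[Boundedness]
\label{ass:bounded}
All $i \in [N]$ and $\theta \in \Theta$ satisfy $\|\phi_i\|_2 \leq 1$, $|b_i| \leq 1$, and $\|\theta\|_2 \leq 1$.
\end{assumption}

In particular, $\Theta$ may be the unit ball or the unit sphere.

\begin{assumption}[Design matrix]
\label{ass:design}
All $i \in [N]$ and $\theta \in \Theta$ satisfy $0 < c_{\min} \leq \beta^2 \mu_i(\theta) (1 - \mu_i(\theta)) \leq c_{\max}$.
\end{assumption}

Under Assumption \ref{ass:bounded}, one can always take $c_{\min} = \beta^2 \mu(2\beta) \mu(-2\beta)$ and $c_{\max} = \beta^2/4$. The lower bound also holds on any segment with endpoints in $\Theta$, because $z_i$ is affine and $\mu (1 - \mu)$ is unimodal.

\begin{assumption}[Diverse dataset]
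\label{ass:diverse}
For some $\kappa \geq 1$, all $i \in [N]$ and $t \in [n]$ satisfy $v_{t,i}\T H_{t-1}^{-1} v_{t,i} \leq \kappa a_t$.
\end{assumption}

\subsection{Main Result}
\label{sec:main}

As in the original statement, $\tilde{O}$ hides the constants $\beta, \gamma, \kappa, c_{\min}, c_{\max}$ and logarithmic factors in $n$ and $d$.

\begin{theorem}
\label{thm:main}
Suppose that Assumptions \ref{ass:linear}--\ref{ass:diverse} and \eqref{eq:feedback} hold. For $\delta \in (0, 1)$, let
\[
  \Lambda = \beta + d \log(3 n d) + \log(1/\delta)\,, \qquad
  R = 4 c_{\min} + 4 \gamma + \frac{8 c_{\max}}{c_{\min}} \Lambda\,.
\]
Then for \adpo{} and for \adpoplus{}, with probability at least $1 - \delta$,
\[
  \cE(\hat{\theta}_n, \theta_*)
  \leq \beta \sqrt{\frac{\kappa R d}{c_{\min} n} \log_2\left(1 + \frac{c_{\max} n}{\gamma}\right)}
  = \tilde{O}\left(\sqrt{\frac{d (d + \log(1/\delta))}{n}}\right).
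\]
\end{theorem}

This gives the rate $\tilde{O}(d \sqrt{\log(1/\delta)/n})$ of \citet{kveton25}, since $d + \log(1/\delta) \leq 3 d \log(1/\delta)$ for $\delta \leq 1/2$.

The proof has three steps, of which the first two are deterministic. The first says that a vector that is short in the norm of $H_n$ moves every logit by little. Otherwise $\det H_t$ would grow by a large factor in every round.

\begin{lemma}
\label{lem:det}
Let $\|u\|_2 \leq 2$ and $r \geq \max\{u\T H_n u, \, 4 c_{\min}\}$. Then for every $i \in [N]$,
\[
  (\phi_i\T u)^2 \leq \frac{\kappa r d}{c_{\min} n} \log_2\left(1 + \frac{c_{\max} n}{\gamma}\right).
\]
\end{lemma}

The second says that if the estimation error is long in this norm, then the midpoint of $\hat{\theta}_n$ and $\theta_*$ explains the labels much better than $\theta_*$ does. Define
\[
  u = \hat{\theta}_n - \theta_*\,, \qquad Q = L(\theta_*) - L(\theta_* + u/2)\,.
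\]

\begin{lemma}
\label{lem:midpoint}
$u\T H_n u \leq 4 \gamma + 8 c_{\max} Q / c_{\min}$.
\end{lemma}

The third says that this is unlikely, because the labels were generated by $\theta_*$.

\begin{lemma}
\label{lem:ratio}
$\E[e^Q] \leq e^\beta (3 n d)^d$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:ratio} and Markov's inequality, $Q \leq \Lambda$ with probability at least $1 - \delta$. On this event, $u\T H_n u \leq R$ by Lemma \ref{lem:midpoint}. Now apply Lemma \ref{lem:det} with $r = R$.
\end{proof}

The three lemmas are proved in Appendix \ref{sec:proofs}.

\subsection{Discussion}
\label{sec:discussion}

\textbf{What is simpler.} Table \ref{tab:comparison} compares our proof with the original one, which is the only other proof of this theorem that we know. It also shows the route that one would take with more recent tools, which is to combine the confidence ellipsoid of \citet{lee24} with the elliptical potential lemma.

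There are three savings. Bounding the likelihood itself, at the single time $n$, removes the gradient and its random normalization. Evaluating it at the midpoint removes the first-order term of a Taylor expansion, without optimality conditions or convexity of $\Theta$. Finally, the error vector $u$ certifies the same lower bound on $a_t$ in all rounds, so variances are neither compared across rounds nor summed.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}lp{4.5cm}p{4.2cm}p{3.7cm}@{}}
\toprule
 & \citet{kveton25} & Through \citet{lee24} & This paper \\
\midrule
Noise & Self-normalized bound (Hoeffding's lemma and a Gaussian mixture of supermartingales) & Ville's inequality, the Donsker--Varadhan formula, a volume ratio & Markov's inequality and a finite sum \\
\addlinespace
Curvature & Expansion at $\theta_*$, dual norm of the gradient & Self-concordance & Convexity in one variable \\
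\addlinespace
Design & Monotone variances, averaging, elliptical potential, trace bound & As in the original & One product of determinant ratios \\
\addlinespace
Matrices & $H_t$, $\Sigma_n$, $\hat{\Sigma}_n$, $V_n$ & $H_t$, the Hessian at $\hat{\theta}_n$ & $H_t$ \\
\bottomrule
\end{tabular}
\caption{Ingredients of three routes to the logit error bound.}
\label{tab:comparison}
\end{table}

\medskip\noindent\textbf{Constants.} Both proofs give a factor $\sqrt{\kappa}$ and no dependence on $N$. We do not compare the remaining constants, because two steps of the original proof need a correction. Its Appendix A.2 bounds the loss from below using the Hessian at $\theta_*$, although the curvature can be smaller elsewhere on the segment to $\hat{\theta}_n$. Its Appendix A.3 passes from $\phi_i$ to $v_{t,i}$ with a factor $c_{\max}$, which should be $1/c_{\min}$. Neither correction changes the rate.

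\medskip\noindent\textbf{Offline feedback.} For \adpo{}, condition \eqref{eq:feedback} holds whenever the labels are independent with means $\mu_i(\theta_*)$. For \adpoplus{} it is a real assumption, both here and in the original, because $\tilde{\theta}$ depends on all labels. It cannot simply be deleted. Take $d = 1$, $\Theta = [-1, 1]$, $\phi_i = 1$, $b_i = 0$, $\theta_* = 0$, and $N = 2n$, so that all candidates tie in every round. If ties are broken in favor of $s_i = 1$, then $\hat{\theta}_n = 1$ with probability at least $1/2$, for every $n$. Our proof allows a different hypothesis.

\begin{corollary}
\label{cor:offline}
Let Assumptions \ref{ass:linear}--\ref{ass:diverse} hold and let the labels be independent with means $\mu_i(\theta_*)$. Suppose that \adpoplus{} breaks ties by the smallest index, and that its plug-in estimate $\tilde{\theta}$ always lies in a fixed set of $M$ points of $\Theta$. Then the explicit bound of Theorem \ref{thm:main} holds without \eqref{eq:feedback}, with $\Lambda + \log M$ in place of $\Lambda$.
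\end{corollary}

If $\tilde{\theta}$ is stored with $B$ bits per coordinate, then $\log M \leq B d$. The corollary also covers the exact minimizer, chosen from the set of minimizers by a fixed rule, when all feature coordinates are multiples of $1/q$ for an integer $q$. Indeed, by \eqref{eq:loss}, that set depends on the labels only through $\sum_i s_i \phi_i$, so $\log M \leq d \log(q N + 1)$. In both cases, the dependence on $d$ and $n$ is unchanged.

\section{Conclusions}
\label{sec:conclusions}

The logit error bound for active DPO follows from one determinant comparison, one convexity inequality, and the fact that likelihood ratios have mean one. The argument also improves the dependence on $\delta$. Like the original, it is limited to log-linear policies and gives no bound on $\kappa$. We leave open whether the finiteness hypothesis in Corollary \ref{cor:offline} can be removed.

\appendix

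\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:det}}

Fix $i$ and let $\xi = c_{\min} (\phi_i\T u)^2 / (\kappa r)$. Since $|\phi_i\T u| \leq 2$ and $r \geq 4 c_{\min}$, we have $\xi \in [0, 1]$, and hence $2^\xi \leq 1 + \xi$. In every round $t$,
\[
  c_{\min} (\phi_i\T u)^2
  \leq (v_{t,i}\T u)^2
  \leq (v_{t,i}\T H_{t-1}^{-1} v_{t,i}) (u\T H_{t-1} u)
  \leq \kappa a_t r\,.
\]
The first step is Assumption \ref{ass:design}, the second is the Cauchy--Schwarz inequality, and the third is Assumption \ref{ass:diverse} with $H_{t-1} \preceq H_n$. Thus $a_t \geq \xi$ for all $t$. By \eqref{eq:det} and $H_n \preceq (\gamma + c_{\max} n) I_d$,
\[
  2^{n \xi} \leq \prod_{t=1}^n (1 + a_t) = \frac{\det H_n}{\gamma^d}
  \leq \left(1 + \frac{c_{\max} n}{\gamma}\right)^d.
\]
Taking logarithms gives the claim. \qed

\subsection{Proof of Lemma \ref{lem:midpoint}}

Let $W = \sum_{i \in \cS_n} (\phi_i\T u)^2$ and $f(\tau) = L(\theta_* + \tau u)$. By \eqref{eq:loss} and Assumption \ref{ass:design}, $f'' \geq c_{\min} W$ on $[0, 1]$. So $f(\tau) + c_{\min} W \tau (1 - \tau)/2$ is convex there, and
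\[
  f(1/2) + \frac{c_{\min} W}{8} \leq \frac{f(0) + f(1)}{2} \leq f(0)\,,
\]
where the last step holds because $\hat{\theta}_n$ minimizes $L$. Hence $W \leq 8 Q / c_{\min}$. The claim follows from $u\T H_n u \leq \gamma \|u\|_2^2 + c_{\max} W$ and $\|u\|_2 \leq 2$. \qed

\subsection{Proof of Lemma \ref{lem:ratio}}

Fix $\theta \in \R^d$ and let $p_t = \mu_{I_t}(\theta_*)$ and $q_t = \mu_{I_t}(\theta)$. Then
\[
  e^{L(\theta_*) - L(\theta)}
  = \prod_{t=1}^n \left(\frac{q_t}{p_t}\right)^{s_{I_t}} \left(\frac{1 - q_t}{1 - p_t}\right)^{1 - s_{I_t}}.
\]
By \eqref{eq:feedback}, given the earlier rounds and $I_t$, the $t$-th factor has mean $q_t + (1 - q_t) = 1$. So the product has mean $1$.

Let $\cG$ be the set of points in $[-1, 1]^d$ whose coordinates are multiples of $1/(n d)$, so that $|\cG| \leq (3 n d)^d$. The midpoint $\theta_* + u/2$ lies in the unit ball, and hence within Euclidean distance $1/n$ of $\cG$. By \eqref{eq:loss}, $L$ is $\beta n$-Lipschitz on $\R^d$. Therefore,
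\begin{equation}
  e^Q \leq e^\beta \sum_{\theta \in \cG} e^{L(\theta_*) - L(\theta)}\,.
  \label{eq:grid}
\end{equation}
Taking expectations gives the claim. \qed

\subsection{Proof of Corollary \ref{cor:offline}}

The set $\cS_n$ is determined by $\tilde{\theta}$, so it belongs to a fixed family of at most $M$ sets. For each fixed $\cS$ and $\theta$, independence gives $\E[e^{\cL(\theta_*; \cS) - \cL(\theta; \cS)}] = 1$. Extending the sum in \eqref{eq:grid} over the family yields $\E[e^Q] \leq M e^\beta (3 n d)^d$. Lemmas \ref{lem:det} and \ref{lem:midpoint} are deterministic and hold for any plug-in estimate in $\Theta$, so the proof of Theorem \ref{thm:main} applies with $\Lambda + \log M$. \qed

\section{Related Work}
\label{sec:related}

We first review analyses of similar algorithms, and then the origins of the three lemmas.

\subsection{Active Learning with Greedy Designs}

\citet{kveton25} introduced the problem, the algorithms, and the theorem proved here. Their proof bounds $\|\hat{\theta}_n - \theta_*\|_{\Sigma_n}$ and $\|\phi_i\|_{\Sigma_n^{-1}}$ separately, where $\Sigma_n$ is the regularized Hessian at $\theta_*$. We use neither bound, but we keep their way of applying Assumption \ref{ass:diverse} in each round. Greedy determinant maximization itself goes back to \citet{wynn70}.

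\citet{deb25} use the same decomposition for supervised fine-tuning. Their bound is also additive in $d$ and $\log(1/\delta)$. Their design matrix involves no plug-in estimate.

\citet{das24} bound the suboptimality of a policy learned by uncertainty sampling with replacement. They combine a confidence ellipsoid based on self-concordance with the elliptical potential lemma.

\citet{liu26} analyze uncertainty sampling in logistic bandits through nested confidence sets and a lemma on decreasing uncertainty. Their simple regret bound has a sharp leading dependence on curvature, which we do not attempt. \citet{zhao26} give instance-dependent guarantees for a different design and objective.

\subsection{Likelihood Ratios}

Lemma \ref{lem:ratio} is an instance of the classic covering argument for maximum likelihood \citep{geer00}. \citet[Proposition B.1 of the arXiv version]{liu23} state a general form for adaptively collected data. \citet[Theorems 3.1 and 3.2]{lee24} prove a sharper, time-uniform bound for generalized linear models and convert it to an ellipsoid. This is the closest precedent for Lemmas \ref{lem:midpoint} and \ref{lem:ratio} taken together. \citet{kirschner25} and \citet{clerico25} develop related confidence sequences.

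Lemma \ref{lem:midpoint} is the textbook midpoint inequality for strongly convex functions. Comparing the truth with the average of the truth and the estimate is also a known device, used for densities by \citet{geer00}.

\subsection{Determinant Arguments}

\citet{russo14} bound the eluder dimension of linear models by comparing exponential growth of a determinant with a polynomial upper bound. See also \citet[Exercise 19.3]{lattimore20}. Lemma \ref{lem:det} is this comparison, with a growth rate set by the final estimation error. It shares identity \eqref{eq:det} with the elliptical potential lemma \citep{abbasi11}.

\end{document}
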